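\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\xbar}{\bar{x}}
\newcommand{\tbar}{\bar{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A Newton-Kantorovich Theorem in Quasi-Metric Spaces with the Constant $1/2$
for Every H\"older Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
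  This work studies Newton-type methods on quasi-metric spaces when the differential
  is H\"older continuous with exponent $p\in(0,1]$. We prove that the method converges
  to a locally unique root whenever $K\eta^p\le 1/2$, where $K$ is the normalized
  H\"older constant and $\eta$ is the length of the first step. For $p<1$ the order of
  convergence is $1+p$, and a Lipschitz inverse function results. To our knowledge,
  the criterion is new even in Banach spaces. The constant $1/2$ is sharp at $p=1$ and
  as $p\to0$, and for no $p$ can it be raised to $5/8$. We also show that, for every
  $p<1$, Newton's method can cycle under Vertgeim's condition for the existence of a
  root.
\end{abstract}

\section{Introduction}
Equations posed on trees, on constraint sets, or on spaces where the cost of a move
depends on its direction call for a Newton method that uses little more than a
distance. Pinta~\cite{Pin} recently built such a method on quasi-metric spaces from
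pseudo-linear maps, and proved a Kantorovich-type theorem for functions that are Newton
differentiable with a rate $\gamma\in[1,2]$. That theorem assumes uniformly bounded
quasi-inverses, a domain invariant under the iteration, and an auxiliary scalar
function satisfying a system of inequalities. It yields a Cauchy sequence along which
the residual tends to zero. We will see that the auxiliary function can exist only for
$\gamma=2$, so the H\"older range $\gamma=1+p<2$ is not covered.

This range is not settled in Banach spaces either. Let $K$ be the $p$-H\"older constant
of $F'(x^0)^{-1}F'$, let $\eta$ be the length of the first Newton step, and put
$h=K\eta^p$. For $p=1$, Kantorovich~\cite{Kan} proved convergence under the sharp
condition $h\le1/2$. For $p<1$, Vertgeim~\cite{Ver56,Ver60} obtained a root, by the
modified Newton method, for $h$ up to $(p/(1+p))^p$. His bound for Newton's method
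itself is $2^{p-1}(p/(1+p))^p$, which is less than $1/2$. The region between the two
bounds has become known as the \emph{terra incognita} of the method.

That region was narrowed by Appell et al.~\cite{ADLZ}, by De Pascale and
Zabreiko~\cite{DZ}, and by Cianciaruso and De Pascale~\cite{CD03,CD06}, through
estimates of a scalar majorizing sequence. Hern\'andez~\cite{Her} used recurrence
relations to reach the root of $(1+p)^p(1-h)^{1+p}=h^p$, again less than $1/2$. Argyros
and coauthors~\cite{Arg,ACG,AEHM} gave criteria that profit from additional data, such
as a smaller H\"older constant centered at $x^0$. We know of no earlier criterion in
terms of $h$ alone that reaches $1/2$ for any $p<1$. The majorizing sequence itself can
break down at $h=1/2$, as Section~\ref{sec:example} shows.

Our main result, Theorem~\ref{thm:main}, states that $h\le1/2$ suffices for every
$p\in(0,1]$, on quasi-metric spaces. Its root finding form, Corollary~\ref{cor:root},
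needs a quasi-inverse at the starting point only. It gives existence, uniqueness, the
order of convergence and an inverse function, with no separate assumption of
completeness or continuity. Theorem~\ref{thm:hsmooth} keeps the setting
of~\cite{Pin}, contains the theorem proved there, and adds an explicit test for every
rate. In the other direction, Theorem~\ref{thm:sharp} shows that our constant is within
a factor $5/4$ of the best one for each $p$, and that the terra incognita cannot be
covered completely for any $p<1$.

Several of our tools are classical. The majorization of steps is that of
Ortega~\cite{Ort} and Rheinboldt~\cite{Rhe}. The estimate of the distance to a root
comes from the local theory, see for instance~\cite{Fer}. Our nonlinear models are a
H\"older, fixed point variant of Robinson's point-based approximations~\cite{Rob}, and
related nonsmooth results are in~\cite{CDPRV,KK}. The gain comes from locating the root
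first, and then following the majorizing sequence for finitely many steps only, until
the iterates enter a ball around the root that they cannot leave.

The rest of this section fixes the notation. The second section recalls pseudo-linear
maps, and the third introduces the smoothness assumptions. The fourth section derives
the estimates for the Newton-type method. The fifth proves the main theorem and
examines its constant. A numerical example and the conclusions close the article.

\subsection{Definitions and Basic Properties}
\begin{definition}
  A \emph{quasi-metric} on a set $\bbM$ is a map $d:\bbM\times\bbM\to[0,\infty)$ that
  vanishes exactly on the diagonal and satisfies $d(x,z)\le d(x,y)+d(y,z)$. A sequence
  is \emph{Cauchy} if $d(x^m,x^n)\to0$ as $m,n\to\infty$. A metric $D$ on $\bbM$
  \emph{dominates} $d$ if $d\le D$.
\end{definition}

A dominating metric bounds both $d(x,y)$ and $d(y,x)$. The smallest one is
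$\max\{d(x,y),d(y,x)\}$. Throughout, $(\bbM,d)$ is a quasi-metric space with a starting
point $x^0$, $Y$ is a Banach space, and
\begin{equation*}
  0<p\le1,\qquad \gamma=1+p,\qquad |x|=d(x^0,x),\qquad
  \bbB_r=\{x\in\bbM : |x|\le r\}.
\end{equation*}

\section{Algebraic Constructs}
The following notions are taken from~\cite{Pin}, where $Y=\bbR^n$.
\begin{definition}[Pseudo-Linear Maps]
  A map $H:\bbM\times\bbM\to Y$ is \emph{pseudo-linear} if $H(x,x)=0$ for all $x$. It
  is \emph{inversely compatible} if there are $H^-:\bbM\times Y\to\bbM$ and $m\ge0$
  with $H^-(x,0)=x$ and
  \begin{equation}\label{eq:compatible}
    d(H^-(x,v),H^-(y,w))\le m\|v-w-H(x,y)\|
  \end{equation}
  for all arguments. The least such $m$ is written $\tn{H^-}$. If also
  $H(x,H^-(x,v))=v$ for all $x$ and $v$, then $H$ is \emph{strongly inversely
  compatible}.
\end{definition}

\begin{example}
  An invertible bounded operator $A$ on $Y$ gives the strongly inversely compatible map
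  $H(x,y)=A(y-x)$, with $H^-(x,v)=x+A^{-1}v$.
\end{example}

\begin{remark}
  All signs below agree with this example, and distances along an iteration are
  measured from the earlier point to the later one. We read the statements
  of~\cite{Pin} with these conventions.
\end{remark}

\begin{lemma}\label{lem:chart}
  Let $H$ be inversely compatible. Then
  \begin{equation}\label{eq:chart}
    H^-(x,H(x,y))=y,\qquad d(x,y)\le\tn{H^-}\,\|H(x,y)\|.
  \end{equation}
  If $H$ is strongly inversely compatible, then $\phi=H(x^0,\cdot)$ is a bijection of
  $\bbM$ onto $Y$, and $H(y,z)=\phi(z)-\phi(y)$.
\end{lemma}
\begin{proof}
  Taking $v=w+H(x,y)$ in~\eqref{eq:compatible} gives $H^-(x,w+H(x,y))=H^-(y,w)$. The
  case $w=0$ is the identity in~\eqref{eq:chart}. The inequality
  is~\eqref{eq:compatible} with $v=w=0$. In the strong case, $H^-(x^0,\cdot)$ is
  therefore a two-sided inverse of $\phi$. The choice $x=x^0$, $w=H(y,z)$ now gives
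  $\phi^{-1}(H(y,z)+\phi(y))=z$.
\end{proof}

In the strong case it follows that $\tn{H^-}=\sup_{x\ne y}d(x,y)/\|H(x,y)\|$. This is
the constant called $B$ in~\cite{Pin}.

\section{Newton Differentiability}
We combine uniform Newton differentiability with rate $\gamma$ and H\"older continuity
of the differential at the single point $x^0$.
\begin{definition}[H\"older Differential]\label{def:differential}
  Let $x^0\in U\subseteq\bbM$ and $F:U\to Y$. A family $(H_x)_{x\in U}$ of
  pseudo-linear maps is a \emph{H\"older differential} of $F$ with constants $B,L>0$ if
  $H_0:=H_{x^0}$ is strongly inversely compatible with $\tn{H_0^-}\le B$, and
  \begin{align}
    \|F(y)-F(x)-H_x(x,y)\|&\le\frac{L}{\gamma}\,d(x,y)^\gamma
      &&(x,y\in U),\label{eq:H1}\\
    \|H_x(x,z)-H_x(x,y)-H_0(y,z)\|&\le L|x|^p\,d(y,z)
      &&(x\in U,\ y,z\in\bbM).\label{eq:H2}
  \end{align}
\end{definition}

\begin{example}\label{ex:frechet}
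  Let $F$ be a map between Banach spaces, Fr\'echet differentiable on a neighborhood of
  a convex set $U\ni x^0$. Suppose that $F'(x^0)$ is invertible and
  \begin{equation}\label{eq:vertgeim}
    \|F'(x^0)^{-1}(F'(x)-F'(y))\|\le K\|x-y\|^p\qquad(x,y\in U).
  \end{equation}
  Integration along segments shows that $H_x(y,z)=F'(x^0)^{-1}F'(x)(z-y)$ is a H\"older
  differential of $F'(x^0)^{-1}F$, with $B=1$ and $L=K$.
\end{example}

\subsection{H\"older Models}
By Lemma~\ref{lem:chart}, a strongly inversely compatible map identifies $\bbM$ with a
vector space. The convergence proof does not need this, so we isolate the metric
properties that it uses.
\begin{definition}[H\"older Model]\label{def:model}
  Let $D$ be a complete metric dominating $d$, let $K,\eta>0$, and let
  $\bbB_{2\eta}\subseteq U\subseteq\bbM$. Given maps $T_x:\bbM\to\bbM$ for $x\in U$,
  put
  \begin{equation*}
    Gx=T_xx,\qquad x^1=Gx^0,\qquad C_r=\{y\in\bbM : D(x^1,y)\le r\}.
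  \end{equation*}
  The family $(T_x)$ is a \emph{H\"older model} with constants $K,\eta$ if
  $|x^1|\le\eta$ and
  \begin{enumerate}[(M1)]
  \item $D(T_xy,Gy)\le\frac K\gamma\,d(x,y)^\gamma$ for $x,y\in U$,
  \item $D(T_xy,T_xz)\le K|x|^pD(y,z)$ for $x\in U$ and $y,z\in\bbM$,
  \item $D(Gy,Gz)\le K(\eta+r)^pD(y,z)$ for $0\le r\le\eta$ and $y,z\in C_r$.
  \end{enumerate}
\end{definition}
Note that $C_r\subseteq\bbB_{\eta+r}$, and that $T_{x^0}$ is the constant map $x^1$
by (M2).

\begin{example}
  Let $\bbM$ be a nonexpansive retract of a Banach space $X$, with retraction $\Pi$.
  Closed convex sets in Hilbert spaces and finite metric trees are of this kind. If
  $g:X\to X$ has a $p$-H\"older derivative with constant $K$ and $g'(x^0)=0$, then
  $T_xy=\Pi(g(x)+g'(x)(y-x))$ is a H\"older model, with $D=d$ and $G=\Pi\circ g$.
\end{example}

\begin{proposition}\label{prop:model}
  Let $F$ have a H\"older differential with constants $B,L$. Put $K=BL$,
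  $\phi=H_0(x^0,\cdot)$, and
  \begin{equation*}
    D(y,z)=B\|\phi(y)-\phi(z)\|,\qquad
    T_xy=\phi^{-1}\bigl(\phi(y)-F(x)-H_x(x,y)\bigr).
  \end{equation*}
  Then $G$ is $Kt^p$-Lipschitz for $D$ on every $D$-ball contained in $U\cap\bbB_t$. If
  $\eta>0$ satisfies $d(x^0,H_0^-(x^0,-F(x^0)))\le\eta$ and $\bbB_{2\eta}\subseteq U$,
  then $(T_x)$ is a H\"older model with constants $K,\eta$. The fixed points of $G$ are
  the roots of $F$, and those of $T_x$ are the solutions $y$ of $F(x)+H_x(x,y)=0$.
\end{proposition}
\begin{proof}
  By Lemma~\ref{lem:chart}, $D$ is a complete metric dominating $d$. We have
  $\phi(Gy)=\phi(y)-F(y)$, so $x^1=H_0^-(x^0,-F(x^0))$. The statements about fixed
  points are immediate. Condition (M1) follows from~\eqref{eq:H1}, and (M2) follows
  from~\eqref{eq:H2} and $H_0(y,z)=\phi(z)-\phi(y)$.

  For $y,z$ in a $D$-ball contained in $U\cap\bbB_t$, these two conditions give
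  \begin{equation*}
    D(Gy,Gz)\le D(T_yy,T_yz)+D(T_yz,Gz)\le Kt^pD(y,z)+\tfrac K\gamma D(y,z)^\gamma.
  \end{equation*}
  The image of the ball under $\phi$ is convex. Divide the segment from $\phi(y)$ to
  $\phi(z)$ into $n$ equal parts and add the corresponding estimates. The last term is
  then multiplied by $n^{-p}$, and it disappears as $n\to\infty$. Applied to $C_r$,
  this proves (M3).
\end{proof}

\section{Newton-type Methods}
\begin{definition}[Newton-type Method]
  Given a H\"older model and $x\in U$ with $K|x|^p<1$, let $\cN x$ be the unique fixed
  point of the contraction $T_x$. The \emph{Newton-type method} is $x^{k+1}=\cN x^k$.
\end{definition}

\begin{remark}
  In the setting of Proposition~\ref{prop:model}, $x^{k+1}$ is the unique solution of
  \begin{equation}\label{eq:newton}
    F(x^k)+H_{x^k}(x^k,x^{k+1})=0.
  \end{equation}
  Whenever $H_x$ is inversely compatible, \eqref{eq:chart} gives
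  $\cN x=H_x^-(x,-F(x))$, the operator of~\cite{Pin}. In Example~\ref{ex:frechet} we
  obtain the usual Newton method.
\end{remark}

\begin{lemma}\label{lem:onestep}
  For a H\"older model, put $\rho(t)=Kt^\gamma/\gamma$ and $\beta(t)=(1-Kt^p)^{-1}$.
  Wherever the left-hand sides are defined,
  \begin{align}
    D(\cN x,\cN\cN x)&\le\beta(|\cN x|)\,\rho(d(x,\cN x)),\label{eq:step}\\
    D(\cN x,\xbar)&\le\beta(|x|)\,\rho(d(x,\xbar)),\label{eq:error}
  \end{align}
  where $\xbar\in U$ is any fixed point of $G$.
\end{lemma}
\begin{proof}
  Let $w=\cN x$ and $w'=\cN w$. By (M1) and (M2),
  \begin{align*}
    D(w,w')&\le D(T_xw,Gw)+D(T_ww,T_ww')\le\rho(d(x,w))+K|w|^pD(w,w'),\\
    D(w,\xbar)&\le D(T_xw,T_x\xbar)+D(T_x\xbar,G\xbar)
      \le K|x|^pD(w,\xbar)+\rho(d(x,\xbar)).\qedhere
  \end{align*}
\end{proof}

The two estimates have the same form, so one scalar sequence controls both the steps
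and the errors. We record this for general data.
\begin{proposition}\label{prop:majorant}
  Let $J\subseteq[0,\infty)$ be an interval containing $0$, let $\beta:J\to(0,\infty)$
  be nondecreasing, and let $\rho(t)=ct^\gamma$ with $c>0$. Let $\cN$ map
  $V=\{x:|x|\in J\}$ into $\bbM$, with $|\cN x^0|\le\eta$. Assume
  that~\eqref{eq:step} holds with $d$ in place of $D$ whenever $x,\cN x\in V$. As long
  as $t_k\in J$, define
  \begin{equation}\label{eq:majorant}
    t_0=0,\quad s_0=\eta,\qquad
    t_k=t_{k-1}+s_{k-1},\quad s_k=\beta(t_k)\rho(s_{k-1}).
  \end{equation}
  \begin{enumerate}[(a)]
  \item If $t_k\in J$, then the iterates $x^0,\dots,x^{k+1}$ are defined,
    $|x^k|\le t_k$, and $d(x^k,x^{k+1})\le s_k$.
  \end{enumerate}
  Suppose also that~\eqref{eq:error} holds on $V$, for a dominating metric $D$ and a
  point $\xbar$ with $|\xbar|\le\tau$ and $D(x^1,\xbar)\le\theta\eta$.
  \begin{enumerate}[(a)]\setcounter{enumi}{1}
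  \item If $t_k\in J$, then $D(x^{k+1},\xbar)\le\theta^{\gamma^k}s_k$.
  \item Let $\sigma>0$ satisfy $\tau+\sigma\in J$ and
    $\beta(\tau+\sigma)\rho(\sigma)<\sigma$. If $D(x^m,\xbar)\le\sigma$ for some $m$,
    then all $x^k$ with $k\ge m$ are defined and lie in $\bbB_{\tau+\sigma}$, and
    $D(x^k,\xbar)\to0$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  Parts (a) and (b) hold for $k=0$. If they hold for $k-1$ and $t_k\in J$, then
  $|x^k|\le t_{k-1}+s_{k-1}=t_k$, so $x^k\in V$. Hence
  \begin{equation*}
    d(x^k,x^{k+1})\le\beta(t_k)\rho(s_{k-1})=s_k,\qquad
    D(x^{k+1},\xbar)\le\beta(t_k)\rho(\theta^{\gamma^{k-1}}s_{k-1})
    =\theta^{\gamma^k}s_k.
  \end{equation*}
  For (c), $D(x,\xbar)\le\sigma$ implies $|x|\le\tau+\sigma$. Thus $x\in V$ and
  $D(\cN x,\xbar)\le qD(x,\xbar)$, where $q=\beta(\tau+\sigma)\rho(\sigma)/\sigma<1$.
\end{proof}

\subsection{The h-Smooth Case}
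Part (a) already extends the Kantorovich-type theorem of~\cite{Pin}, which is case~(i)
below. Condition~\eqref{eq:hsmooth} is the h-smoothness assumed there. In this
subsection $p=0$ is also allowed, with $t^0=1$.
\begin{theorem}\label{thm:hsmooth}
  Let $x^0\in U$, $F:U\to Y$ and $L>0$. Let the maps $H_x$, $x\in U$, be strongly
  inversely compatible, with $\tn{H_x^-}\le M^*$ and $\cN x:=H_x^-(x,-F(x))\in U$. Put
  $B=\tn{H_0^-}$ and $\eta=|\cN x^0|>0$, and assume
  \begin{align}
    \|F(y)-F(x)-H_x(x,y)\|&\le\tfrac L2\,d(x,y)^\gamma&&(x,y\in U),\nonumber\\
    d\bigl(x,H_x^-(x,H_0(z,y))\bigr)&\le(1+L|x|^p)\,d(y,z)
      &&(x\in U,\ y,z\in\bbM).\label{eq:hsmooth}
  \end{align}
  Define $s_k$ by~\eqref{eq:majorant} with $\beta(t)=1+Lt^p$ and
  $\rho(t)=\frac{LB}2t^\gamma$. If $\sum s_k<\infty$, then the iterates are Cauchy and
  $F(x^k)\to0$. The series converges in each of the following cases.
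  \begin{enumerate}[(i)]
  \item There is $f\in\mathcal C^2[0,\tbar]$ with $f(0)=\eta$ and $f(\tbar)=0$ such
    that, on $[0,\tbar)$, we have $f>0$, $f''>0$, $-1/\beta\le f'<0$, and
    $\rho(-f(t)/f'(t))\le f(t-f(t)/f'(t))$.
  \item $\max\{1,\gamma B/2\}\,L\eta^p\le1/2$.
  \end{enumerate}
  Case (i) is possible only for $\gamma=2$.
\end{theorem}
\begin{proof}
  Let $w=\cN x$. Since $H_x(x,w)=-F(x)$, we have $B\|F(w)\|\le\rho(d(x,w))$. The point
  $y=H_0^-(w,-F(w))$ satisfies $H_0(w,y)=-F(w)$, and $d(y,w)\le B\|F(w)\|$ by
  Lemma~\ref{lem:chart}. So~\eqref{eq:hsmooth} gives
  $d(w,\cN w)\le\beta(|w|)\rho(d(x,w))$. Proposition~\ref{prop:majorant}(a), applied on
  the space $U$ with $J=[0,\infty)$, yields $d(x^k,x^{k+1})\le s_k$, and hence
  $B\|F(x^k)\|\le\rho(s_{k-1})\le s_k$ for $k\ge1$. Also
  $d(x^{k+1},x^k)\le M^*\|F(x^k)\|$ by~\eqref{eq:compatible}. The steps are thus
  summable in both directions, which proves the first claim.

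  In case (i), strict convexity shows that the Newton iterates $u_k$ of $f$, started at
  $0$, increase and stay below $\tbar$. Their increments $w_k=u_{k+1}-u_k$ satisfy
  $w_0\ge\eta$ and $w_k\ge\beta(u_k)\rho(w_{k-1})$. By induction $s_k\le w_k$, so
  $\sum s_k\le\tbar$. Moreover, Taylor's formula gives
  \begin{equation*}
    \tfrac{LB}2\,w_k^\gamma\le f(u_{k+1})\le\tfrac12(\max f'')\,w_k^2.
  \end{equation*}
  Here $B>0$ because $\eta>0$, and $0<w_k\to0$. This forces $\gamma=2$.

  In case (ii), measure $s_k$ and $t_k$ in units of $\eta$, and let $q=3/4$. If
  $s_j\le q^j$ for $j\le k$, then $t_{k+1}s_k\le4q^k(1-q^{k+1})\le4/3$. Therefore
  \begin{equation*}
    \frac{s_{k+1}}{s_k}\le\frac{s_k^p+\frac12(t_{k+1}s_k)^p}{2\gamma}
    \le\frac{3/2+p/6}{2(1+p)}\le q.\qedhere
  \end{equation*}
\end{proof}

\section{The Kantorovich-type Theorem}
For a H\"older model the function $\beta$ has a pole, and $t_k$ may pass it. We will
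show that Proposition~\ref{prop:majorant}(c) applies before this happens. The scalar
estimates are made for $\eta=1$ and $K=1/2$, that is, for
\begin{equation}\label{eq:normalized}
  \rho(t)=\frac{t^\gamma}{2\gamma},\qquad \beta(t)=\frac2{2-t^p},\qquad
  J=\{t\in[0,3] : t^p<2\}.
\end{equation}
Then $t_1=1$ and $t_2=1+1/\gamma$. Since $t_2^p\le1+p/\gamma$, we have $t_2\in J$ and
\begin{equation}\label{eq:first}
  s_1=1/\gamma,\qquad 2-t_2^p\ge1/\gamma,\qquad s_2\le\gamma^{-\gamma}.
\end{equation}

\begin{definition}
  A pair $(\tau,\sigma)\in(1,2]\times(0,1]$ is a \emph{trap} for $p$ if
  \begin{equation*}
    \rho(\tau)\le\theta:=\tau-1
    \qquad\text{and}\qquad
    \Psi:=\frac{\sigma^p}\gamma+(\tau+\sigma)^p<2.
  \end{equation*}
\end{definition}
The first inequality will locate the root. The second says that $\tau+\sigma\in J$ and
$\beta(\tau+\sigma)\rho(\sigma)<\sigma$.

\begin{lemma}\label{lem:table}
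  For $0<p\le0.9$ there is a trap such that $\min\{E_2,E_3\}\le\sigma$, where
  \begin{equation*}
    E_2=\frac14\Bigl(\theta\tau^{2p}+\frac{2^{-p}}{\gamma^2}+\frac1\gamma\Bigr),
    \qquad E_3=\theta^{\gamma^2}\gamma^{-\gamma}.
  \end{equation*}
\end{lemma}
\begin{proof}
  Fix $\tau$ and $\sigma$. As functions of $p$, the quantities $\rho(\tau)$, $E_2$ and
  $\Psi$ are sums of log-convex functions, hence convex, and $E_3$ is decreasing. Also
  $\Psi=2$ at $p=0$. To cover all $p>0$ in an interval $[p_1,p_2]$, it is therefore
  enough to check $\rho(\tau)\le\theta$ and $E_i\le\sigma$ at both endpoints, and
  $\Psi<2$ at $p_2$. The table lists the larger endpoint value of $\rho(\tau)$ and of
  $E_i$, and the value of $\Psi$ at $p_2$. All three are rounded upward.
  \begin{center}
    \begin{tabular}{lllclll}
      \toprule
      $[p_1,p_2]$ & $\tau$ & $\sigma$ & $i$ & $\rho(\tau)$ & $E_i$ & $\Psi$\\
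      \midrule
      $[0,0.15]$    & $2$    & $0.75$  & $2$ & $1$     & $0.750$ & $1.997$\\
      $[0.15,0.25]$ & $1.93$ & $0.68$  & $2$ & $0.927$ & $0.671$ & $1.998$\\
      $[0.25,0.3]$  & $1.89$ & $0.64$  & $3$ & $0.887$ & $0.631$ & $1.994$\\
      $[0.3,0.4]$   & $1.87$ & $0.565$ & $3$ & $0.868$ & $0.562$ & $1.997$\\
      $[0.4,0.55]$  & $1.84$ & $0.45$  & $3$ & $0.839$ & $0.444$ & $1.994$\\
      $[0.55,0.7]$  & $1.82$ & $0.32$  & $3$ & $0.817$ & $0.315$ & $1.969$\\
      $[0.7,0.85]$  & $1.82$ & $0.23$  & $3$ & $0.819$ & $0.229$ & $1.996$\\
      $[0.85,0.9]$  & $1.83$ & $0.17$  & $3$ & $0.830$ & $0.170$ & $1.973$\\
      \bottomrule
    \end{tabular}
  \end{center}
  Each row satisfies the three inequalities.
\end{proof}

As $p\to1$ the trap shrinks and the number of steps grows, so a uniform argument is
needed. It uses a recurrence for ratios of steps, in the spirit of~\cite{Her}, and the
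angle doubling familiar from Newton's method for quadratics.
\begin{lemma}\label{lem:nearone}
  For $0.9\le p<1$ there are a trap and an index $k$ such that $t_k\in J$ and
  $\theta^{\gamma^k}s_k\le\sigma$.
\end{lemma}
\begin{proof}
  Put $\eps=1-p$, $\delta=\sqrt\eps<0.317$, and
  \begin{equation*}
    a=0.4\,\delta,\qquad \tau=\frac\gamma{p+a},\qquad \theta=\frac{1-a}{p+a},\qquad
    \sigma=0.48\,\delta.
  \end{equation*}
  We have $(p+a)-(1-a)=\delta(0.8-\delta)\ge0.48\,\delta$, so $\tau\in(1,2)$. The
  inequality $\log(u/v)\ge2(u-v)/(u+v)$ for $u\ge v>0$ gives
  \begin{equation}\label{eq:theta}
    \log(1/\theta)\ge0.96\,\delta/\gamma.
  \end{equation}

  We first show that $(\tau,\sigma)$ is a trap. Since $p+a\ge p(1+a)$,
  \begin{equation*}
    p\log\frac{\tau(1+a)}2=p\log\Bigl(1+\frac{\eps(1-a)}{2(p+a)}\Bigr)
    \le\eps\Bigl(\frac12-\frac a{1+a}\Bigr).
  \end{equation*}
  Using $\log(1+a)-a/(1+a)\le a^2=0.16\,\eps\le0.016$, we obtain
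  \begin{align*}
    \log\frac{2(1-a)}{\tau^p}
    &=\eps\log2+\log(1-a^2)-\eps\log(1+a)-p\log\frac{\tau(1+a)}2\\
    &\ge\eps\Bigl(\log2-\frac{0.16}{0.984}-\frac12-0.016\Bigr)>0.
  \end{align*}
  Thus $\tau^p\le2(1-a)$, and $\rho(\tau)\le\tau(1-a)/\gamma=\theta$. The quantity
  $\sigma^{-\eps}$ increases with $\eps\in(0,0.1]$ and is below $1.21$ at $\eps=0.1$.
  Hence $\sigma^p/\gamma\le0.64\,\sigma$. As $(\tau+\sigma)^p\le\tau^p+\sigma$, it
  follows that $\Psi\le2-0.8\,\delta+1.64\,\sigma<2$.

  Next we bound the steps. Let $v_j=\gamma(2-t_j^p)s_{j-1}^{-p}$ for $j\ge1$. Because
  $2^{1/p}<3$, we have $t_j\in J$ exactly when $v_j>0$, and then $s_j=s_{j-1}/v_j$. If
  in addition $s_j\le1$, then $t_j\ge1$ gives
  $t_{j+1}^p\le t_j^p+ps_j\le t_j^p+ps_j^p$. Consequently
  \begin{equation}\label{eq:v}
    v_{j+1}\ge v_j^\gamma-p\gamma.
  \end{equation}
  The function $\gamma\mapsto2^\gamma-\gamma(\gamma-1)$ is concave on $[1,2]$ and equals
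  $2$ at both ends. The function $v\mapsto v^2-v^\gamma$ is nonpositive on $[0,1]$ and
  increasing on $[1,2]$. So $v^2-v^\gamma\le4-2^\gamma\le2-p\gamma$, that is,
  \begin{equation}\label{eq:doubling}
    v^\gamma-p\gamma\ge v^2-2\qquad(0\le v\le2).
  \end{equation}

  Put $\psi=1.6\,\delta$. The function $p\mapsto(1+p)^p$ is convex, with derivative
  $1+2\log2<2.4$ at $p=1$. Together with~\eqref{eq:first}, this gives
  \begin{equation*}
    v_2\ge\gamma^p\ge2-2.4\,\eps\ge2-\psi^2+\psi^4/12\ge2\cos\psi.
  \end{equation*}
  As $\psi<2\pi/5$, there is $k\ge2$ with $\alpha:=2^{k-1}\psi\in(2\pi/5,4\pi/5]$. We
  claim that for $2\le j\le k$,
  \begin{equation*}
    v_j\ge2\cos(2^{j-2}\psi)>0,\qquad
    s_j\le\frac{\sin\psi}{\gamma\sin(2^{j-1}\psi)}.
  \end{equation*}
  This holds for $j=2$. If it holds for some $j<k$, then $2^{j-1}\psi\le2\pi/5$, so
  $s_j\le1$. Now \eqref{eq:v}, \eqref{eq:doubling} and the double angle formulas give
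  it for $j+1$. In particular $t_k\in J$ and $s_k\le0.85\,\delta/\sin\alpha$.

  Finally, $k-1\le2^{k-2}$ implies $(k-1)\eps/2\le\alpha\delta/6.4\le1/8$.
  By~\eqref{eq:theta} and Bernoulli's inequality,
  \begin{equation*}
    \gamma^k\log(1/\theta)\ge0.96\,\delta\gamma^{k-1}
    =0.6\,\alpha(1-\eps/2)^{k-1}\ge\alpha/2.
  \end{equation*}
  The function $e^{-\alpha/2}/\sin\alpha$ is log-convex on $(0,\pi)$, and it is below
  $0.562$ at $2\pi/5$ and at $4\pi/5$. Hence
  $\theta^{\gamma^k}s_k\le0.85\cdot0.562\,\delta<\sigma$.
\end{proof}

\begin{theorem}[Kantorovich-type Theorem for Every H\"older Exponent]\label{thm:main}
  Let $0<p\le1$, and let $(T_x)_{x\in U}$ be a H\"older model with constants $K,\eta$.
  Assume that $U\supseteq\bbB_R$ for $R=\min\{3,2^{1/p}\}\,\eta$, and that
  \begin{equation*}
    K\eta^p\le\frac12.
  \end{equation*}
  Then $G$ has exactly one fixed point $\xbar$ in $\bbB_{2\eta}$, and
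  $D(x^1,\xbar)\le\eta$. The Newton-type method is well defined, stays in $\bbB_R$, and
  satisfies $D(x^k,\xbar)\to0$. If $p<1$, there is a constant $A_p$, depending only on
  $p$, such that
  \begin{equation}\label{eq:rate}
    D(x^{k+1},\xbar)\le A_p\,\eta^{-p}\,d(x^k,\xbar)^{1+p}\qquad(k\ge0).
  \end{equation}
\end{theorem}
\begin{proof}
  Dividing $d$ and $D$ by $\eta$ and then increasing $K$, we may assume $\eta=1$ and
  $K=1/2$. By Lemma~\ref{lem:onestep}, Proposition~\ref{prop:majorant} applies with the
  data~\eqref{eq:normalized}. Condition (M1) at $x^0$ reads
  \begin{equation}\label{eq:invariant}
    D(x^1,Gy)\le\rho(|y|)\qquad(y\in U).
  \end{equation}
  Since $\rho(2)=2^p/(1+p)\le1$, every fixed point of $G$ in $\bbB_2$ lies in $C_1$.

  Let $p=1$. Then $t_k=2-2^{1-k}\in J$ and $s_k=2^{-k}$ for all $k$.
  By~\eqref{eq:step}, $D(x^k,x^{k+1})\le2^{-k}$ for $k\ge1$. These iterates therefore
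  stay in $C_1$ and converge to some $\xbar\in C_1$. Now
  $D(x^{k+1},Gx^{k+1})\le\rho(s_k)\to0$ by (M1), and $G$ is continuous on $C_1$ by
  (M3). So $G\xbar=\xbar$. For any fixed point $y\in C_1$,
  Proposition~\ref{prop:majorant}(b) with $\theta=1$ gives $D(x^{k+1},y)\le2^{-k}$.
  Hence $y=\xbar$.

  Let $p<1$, and take the trap $(\tau,\sigma)$ from Lemma~\ref{lem:table} or
  Lemma~\ref{lem:nearone}. By (M3), $G$ has Lipschitz constant $2^{p-1}<1$ on $C_1$.
  By~\eqref{eq:invariant} and $\rho(\tau)\le\theta$, it maps the closed set
  $C_\theta\subseteq C_1$ into itself. Thus $G$ has a fixed point $\xbar\in C_\theta$,
  and no other in $\bbB_2$. In particular $|\xbar|\le\tau$ and $D(x^1,\xbar)\le\theta$.

  We now find an iterate within distance $\sigma$ of $\xbar$. For $p>0.9$, it is
  provided by Lemma~\ref{lem:nearone} and Proposition~\ref{prop:majorant}(b). For
  $p\le0.9$, Proposition~\ref{prop:majorant}(b) and~\eqref{eq:first} give
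  $D(x^3,\xbar)\le E_3$. By Lemma~\ref{lem:table}, it remains to show that
  $D(x^2,\xbar)\le E_2$.

  For this we compare both points with $z=Gx^1\in C_\theta$, writing
  \begin{equation}\label{eq:three}
    D(x^2,\xbar)\le D(x^2,T_{x^1}z)+D(T_{x^1}z,Gz)+D(Gz,\xbar).
  \end{equation}
  The map $T_{x^1}$ is $\frac12$-Lipschitz, fixes $x^2$, and sends $x^1$ to $z$. So the
  first term is at most $\frac14D(x^2,x^1)$, which is at most $1/(4\gamma)$
  by~\eqref{eq:step}. By~\eqref{eq:invariant}, $D(x^1,z)\le1/(2\gamma)$. So (M1) bounds
  the second term by $(2\gamma)^{-2-p}\le2^{-p}/(4\gamma^2)$. The map $G$ is
  $(\tau^p/2)$-Lipschitz on $C_\theta$, so the third term is at most
  $\theta\tau^{2p}/4$. The three bounds add up to $E_2$.

  Proposition~\ref{prop:majorant}(c) now gives convergence. Let $x^{k+1}$ be the
  iterate just found. All iterates lie in $\bbB_r$, where
  $r=\max\{t_k,\tau+\sigma\}\in J$ depends only on $p$. Hence $r\le R$,
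  and~\eqref{eq:error} gives~\eqref{eq:rate} with $A_p=\beta(r)/(2\gamma)$.
\end{proof}

\begin{corollary}[Roots and Inverse Function]\label{cor:root}
  Let $F:U\to Y$ have a H\"older differential with constants $B,L$. Let $\eta>0$
  satisfy $BL\eta^p\le1/2$ and $\bbB_R\subseteq U$, with $R$ as above.
  \begin{enumerate}[(a)]
  \item If $d(x^0,H_0^-(x^0,-F(x^0)))\le\eta$, then $F$ has exactly one root $\xbar$ in
    $\bbB_{2\eta}$. The iteration~\eqref{eq:newton} is well defined, and both
    $d(x^k,\xbar)$ and $d(\xbar,x^k)$ tend to $0$. For $p<1$ the order of convergence
    is at least $1+p$.
  \item If $B\|v-F(x^0)\|\le\eta$, then $F(x)=v$ has exactly one solution $S(v)$ in
    $\bbB_{2\eta}$. It is the limit of the Newton-type method for $F-v$ started at
    $x^0$. For $p<1$ and any two such values $v,w$,
    \begin{equation*}
      d(S(v),S(w))\le\frac{B}{1-2^{p-1}}\,\|v-w\|.
    \end{equation*}
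  \end{enumerate}
\end{corollary}
\begin{proof}
  Part (a) combines Proposition~\ref{prop:model} and Theorem~\ref{thm:main}. For (b),
  the function $F-v$ has the same differential, and its first step has $D$-length
  $B\|v-F(x^0)\|\le\eta$. So (a) applies, and $D(x^0,S(v))\le2\eta$. By
  Proposition~\ref{prop:model}, the map $G$ associated with $F$ is $2^{p-1}$-Lipschitz
  on the $D$-ball of radius $2\eta$ around $x^0$. Since $\phi(S(v))=\phi(GS(v))+v$,
  \begin{equation*}
    D(S(v),S(w))\le2^{p-1}D(S(v),S(w))+B\|v-w\|.\qedhere
  \end{equation*}
\end{proof}

Through Example~\ref{ex:frechet}, part (a) contains the following statement.
\begin{corollary}[Banach Spaces]\label{cor:banach}
  Let $F$ satisfy~\eqref{eq:vertgeim} on $\bbB_R$, where $\eta>0$ and
  $\|F'(x^0)^{-1}F(x^0)\|\le\eta$. If $K\eta^p\le1/2$, then Newton's method started at
  $x^0$ converges to the unique root of $F$ in $\bbB_{2\eta}$.
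\end{corollary}

\subsection{Optimality of the Constant}
Consider differentiable self-maps $F$ of a Banach space such that $F'(x^0)$ is the
identity and $F'$ is $p$-H\"older with constant $K$. Let $h_*(p)$ be the supremum of all
$h$ such that Newton's method converges to a root for every such $F$ with
$K\|F(x^0)\|^p\le h$. It is classical that $h_*(1)=1/2$.
\begin{theorem}\label{thm:sharp}
  Let $0<p<1$ and $c_p=\gamma\,2^{p/\gamma}$. Then
  \begin{equation*}
    \frac12\le h_*(p)\le\frac{c_p}{1+c_p}
    \qquad\text{and}\qquad
    h_*(p)<\Bigl(\frac p{1+p}\Bigr)^p.
  \end{equation*}
  In particular $h_*(p)\to1/2$ as $p\to0$, and $h_*(p)<5/8$ for all $p$. Both upper
  bounds come from functions on $\bbR$ for which Newton's method enters a cycle of
  length two.
\end{theorem}
\begin{proof}
  The lower bound is Corollary~\ref{cor:banach}. For the upper bounds, let $x^0=0$ and
  $F_0(x)=x-\eta-x_+^\gamma/\gamma$. Suppose that the Newton iterates of $F_0$ satisfy
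  $0=u_0<\dots<u_k=u<1$ and $F_0(u)<0$. Put $c=1-u^p$ and $s=-F_0(u)/c$, and suppose
  that
  \begin{equation}\label{eq:cycle}
    \lambda:=\gamma c\,(s/2)^{-p}\le1.
  \end{equation}
  Define $F$ by $F(0)=-\eta$ and $F'=1-P+\lambda Q$, where
  \begin{equation*}
    P(x)=\min\{x_+,u\}^p,\qquad Q(x)=\bigl(\min\{x-u,\,u+s-x\}\bigr)_+^p.
  \end{equation*}
  Both $P$ and $Q$ are $p$-H\"older with constant $1$, and so is $F'$. Indeed, let
  $x<y$. If $x\ge u$, then $P(x)=P(y)$. If $x<u$, then the increments of $P$ and of
  $\lambda Q$ both lie in $[0,(y-x)^p]$.

  Since $F=F_0$ on $(-\infty,u]$, Newton's method for $F$ reaches $u$ and then $u+s$.
  There $F'(u+s)=c$ and
  \begin{equation*}
    F(u+s)=F_0(u)+cs+\frac{2\lambda}\gamma\Bigl(\frac s2\Bigr)^\gamma=cs.
  \end{equation*}
  The next iterate is $u$ again. Thus~\eqref{eq:cycle} implies $h_*(p)\le\eta^p$.

  First take $k=1$ and $h=\eta^p<1$. Then $u=\eta$, $c=1-h$, and $s=\eta q$ with
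  $q=h/(\gamma(1-h))$. So $\lambda=2^pq^{-\gamma}$, which equals $1$ for
  $h=c_p/(1+c_p)$.

  Next take $\eta=p/\gamma$. On $[0,1]$ the function $F_0$ is increasing and strictly
  concave, with a double root at $1$. So $u_k$ increases strictly to $1$, with
  $c\sim p(1-u_k)$ and $s\sim(1-u_k)/2$. As $p<1$, we get $\lambda<1$ for some $k$. The
  first $k$ iterates depend continuously on $\eta$, so all the strict inequalities
  persist for some $\eta<p/\gamma$. This gives $h_*(p)<(p/\gamma)^p$.

  Finally, $c_p$ increases with $p$, tends to $1$ as $p\to0$, and is below $5/3$ at
  $p=0.36$. The function $(p/\gamma)^p$ decreases, and is below $5/8$ at $p=0.36$.
\end{proof}

\section{A Numerical Example}\label{sec:example}
Take $p=1/2$, $\eta=1$ and $K=1/2$. The recurrence~\eqref{eq:majorant} is then the
classical majorizing sequence for H\"older derivatives,
\begin{equation*}
  t_{k+1}-t_k=\frac{K(t_k-t_{k-1})^{1+p}}{(1+p)(1-Kt_k^p)},
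\end{equation*}
and it is meaningful only while $t_k<4$. Its first terms, rounded, are as follows.
\begin{center}
  \begin{tabular}{lllllll}
    \toprule
    $k$   & $1$     & $2$     & $3$     & $4$     & $5$     & $6$\\
    \midrule
    $t_k$ & $1$     & $1.667$ & $2.178$ & $2.644$ & $3.211$ & $4.580$\\
    $s_k$ & $0.667$ & $0.512$ & $0.466$ & $0.567$ & $1.368$ & \\
    \bottomrule
  \end{tabular}
\end{center}
The sequence passes the pole at $k=6$. No estimate of this sequence alone, however
precise, can therefore prove Corollary~\ref{cor:banach}.

On the other hand, $(\tau,\sigma)=(1.82,0.5)$ is a trap, since $\rho(\tau)<0.819$ and
$\Psi<1.995$. Proposition~\ref{prop:majorant}(b) gives
$D(x^2,\xbar)\le\frac23\,0.82^{3/2}<0.496$. The iterates are trapped after two steps
and never leave $\bbB_{2.32}$, although the majorant leaves it at $k=4$.

\section{Conclusions and Limitations}
Kantorovich's condition, with its original constant, guarantees convergence for every
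H\"older exponent, and the proof needs only the three metric properties of
Definition~\ref{def:model}. The exact value of $h_*(p)$ for $0<p<1$ is not determined
here. We have placed it in $[1/2,5/8)$ and strictly below the threshold for the
existence of a root. The H\"older condition~\eqref{eq:H2} is a different hypothesis from
the h-smoothness of~\cite{Pin}, which is why Theorem~\ref{thm:hsmooth} treats the latter
separately. Finally, we use one constant in both~\eqref{eq:H1} and~\eqref{eq:H2}. When
the constant centered at $x^0$ is much smaller than the other, two-constant criteria
such as those of~\cite{Arg,ACG} may apply to problems that ours does not.

\end{document}
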